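# Simulated Annealing Beats Metropolis on Semirandom Graph Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Jerrum and Sorkin asked for a natural optimization problem on which cooling is provably better than any single temperature. We show that graph bisection in the semirandom model of Feige and Kilian is such a problem. A graph is drawn from the planted model $\mathcal G_{npr}$ with $p-r=n^{\Delta-2}$, and an adversary may then add edges within the planted parts and delete edges between them. The algorithm moves one vertex at a time and charges a quadratic penalty for imbalance, with a coefficient matched to the edge densities. For $\Delta>5/3$, one geometric cooling schedule of polynomial length finds the minimum bisection with high probability, whatever the adversary does. For $p=1/2$ and $3/2<\Delta<2$, there is an adversary against which the Metropolis algorithm, from a random start, needs $\exp(n^{\Omega(1)})$ steps at every fixed temperature, including zero. The exponent $5/3$ is sharp for gradual cooling: for $p=1/2$ and $3/2<\Delta<5/3$, an adversary defeats every schedule that starts hot and lowers the temperature by a factor of at most $1+n^{-3}$ per step.

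## 1 Introduction

Simulated annealing [12] searches for a low-cost solution by a random walk whose temperature is slowly reduced. If the temperature is held fixed, the method is called the *Metropolis algorithm*. Jerrum and Sorkin [10] proved that the Metropolis algorithm finds a planted bisection in a random graph. They also pointed out that no natural problem was known on which cooling does better than the best fixed temperature, and they singled out the discovery of one as an important goal.

Several separations have been found on specially built inputs. Sorkin [17] used fractal landscapes. Wegener [20] gave the first for a classical problem, using weighted instances of minimum spanning tree, and Meer [15] gave one for a traveling salesman instance. Blum, Dan and Seddighin [2] built search graphs that call for many temperatures. Here we prove a separation for a standard input model of an NP-hard problem: annealing solves the whole model, and no fixed temperature does. The problem is the one studied in [10].

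A graph $G_0\in\mathcal G_{npr}$ has $n/2$ white and $n/2$ black vertices. Edges appear independently, with probability $p$ between vertices of equal color and $r<p$ between vertices of different colors. Write $p-r=n^{\Delta-2}$. In the *semirandom* model of Feige and Kilian [6], an adversary inspects $G_0$, adds any edges it likes between vertices of equal color, and deletes any it likes between vertices of different colors. The algorithm sees only the resulting graph $G$. For $\Delta>3/2$, the planted bisection is with high probability the unique minimum bisection of $G$. The adversary's changes only strengthen it, but they can create exponentially many deep local minima.

We anneal in the manner of [11, 12]: a move transfers one vertex, and the cost includes a quadratic penalty for imbalance. (In [10] a move exchanges two vertices. We make no claim about that neighborhood.) There are three results.

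1. **Annealing succeeds** (Theorem 6.1 and Corollary 6.2). Suppose $p-r\ge 8n^{-1/3}\log^4 n$, which covers every $\Delta>5/3$, and let the penalty parameter lie in the middle half of $[r,p]$. Then the schedule $T_t=3n(1+n^{-11})^{-t}$ finds the planted bisection in $O(n^{11}\log n)$ steps with high probability, against every adversary and from every start.
2. **Every fixed temperature fails** (Theorem 7.1). For $p=1/2$, $3/2<\Delta<2$ and penalty parameter $(p+r)/2$, one adversary makes the Metropolis algorithm take $\exp(n^{\Omega(1)})$ steps at all temperatures. This holds from a random start with overwhelming probability, so polynomially many restarts do not help.
3. **The exponent $5/3$ is sharp for gradual cooling** (Theorem 8.1). For the same $p$ and penalty, and $3/2<\Delta<5/3$, one adversary defeats every schedule that starts at temperature at least $3n$ and cools by a factor of at most $1+n^{-3}$ per step.

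Earlier analyses of Markov chain search for bisection assume a purely random graph. Exact recovery was proved for the Metropolis algorithm with $\Delta>11/6$ in [10], and for hillclimbing with $\Delta>7/4$ by Carson and Impagliazzo [5]. Liu, Mohanty, Raghavendra, Rajaraman and Wu [13] proved weak recovery by Glauber dynamics at large constant signal-to-noise ratio; see also [16]. They asked whether such dynamics can solve semirandom problems [13, Problem 1.25].

The algorithms known to withstand the adversary use continuous relaxations. These include semidefinite programming [3, 6] and its low-rank versions [14], which work for all $\Delta>3/2$, and spectral bisection for restricted adversaries [1]. As far as we know, ours is the first such guarantee for a local search over partitions. It does not compete with those algorithms in speed or range, and we have not tried to reduce the exponent 11.

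The positive result is a statement about every Ising model that is a dense ferromagnet up to small noise. The ferromagnet is otherwise arbitrary, so it does not reduce to a few order parameters, as the mean-field models annealed in [9] do. The main new tool is a barrier that the chain does not cross while the temperature falls (Section 5). To get the chain above the barrier we use two known devices: the decomposition of the Gibbs distribution over a Gaussian external field, as in [13], and a spectral gap bound by the Bochner method [4, 19].

It remains open whether some abrupt or non-monotone schedule works against all adversaries when $3/2<\Delta<5/3$.

## 2 Annealing Model and Key Notation

### 2.1 Annealing algorithm

Fix a penalty parameter $\rho$ in the middle half of the interval $[r,p]$.

- A *state* is any partition $(L,R)$ of the vertices.
- Its *cost* is the number of cut edges plus $\frac\rho4(|L|-|R|)^2$.
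- A *move* transfers a uniformly random vertex to the other side.

As in [10], a move that raises the cost by $d$ is accepted with probability $1/(1+e^{d/T})$. At $T=0$ we take the limit, which is hillclimbing with random tie-breaking. We write $\beta=1/T$. A schedule $T_0\ge T_1\ge\cdots$ is *$\gamma$-gradual* if $T_0\ge3n$ and $T_{t+1}\ge T_t/(1+\gamma)$ for all $t$.

### 2.2 Graph model and parameterization

Let $x_u=1$ if $u$ is white and in $L$, or black and in $R$, and let $x_u=-1$ otherwise. The planted bisection is then $x=\pm\mathbf 1$. Let $\chi(u,v)$ be the edge indicator of $G$. Put $K_{uu}=0$ and $K_{uv}=\pm\frac12(\chi(u,v)-\rho)$, with the plus sign for vertices of equal color. Up to an additive constant the cost is $-\frac12x^\top Kx$. A step of the algorithm picks a uniformly random $u$ and resamples $x_u$ with mean $\tanh(\beta(Kx)_u)$.

We write $J$ for the all-ones matrix, and $\|\cdot\|$ for the Euclidean or operator norm. Functions of vectors and inequalities between vectors are taken entrywise. Logarithms are natural, $c$ and $C$ denote positive constants, and $n$ is large.

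**Definition 2.1** *Let $n^{-1/3}\log^4n\le\varepsilon\le1$, and put $\lambda=(\varepsilon^3n)^{1/6}\ge\log^2n$. A matrix $K$ is* $\varepsilon$-ferromagnetic *if $K=\varepsilon(J-I)+F+W$, where $F$ and $W$ are symmetric with zero diagonal, $0\le F_{uv}\le1$, $|W_{uv}|\le1$, $\|W\mathbf 1\|_\infty\le\varepsilon n/4$, and*
$$|y^\top Wz|\le\lambda\big(\|y\|_1\|z\|+\|y\|\,\|z\|_1\big)\quad\text{for all }y,z.\tag{1}$$

**Claim 2.2** *Let $\varepsilon=(p-r)/8\ge n^{-1/3}\log^4n$. With probability $1-e^{-c\lambda}$ over $G_0$, the matrix $K$ is $\varepsilon$-ferromagnetic for every action of the adversary. In that event $\pm\mathbf 1$ are the only states of minimum cost.*

**Proof** Let $K^0$ be the matrix of $G_0$, and let $W=K^0-\mathbf EK^0$. Off the diagonal, $\mathbf EK^0_{uv}\in[\varepsilon,\frac12]$ and $K_{uv}-K^0_{uv}\in\{0,\frac12\}$. So $F$ has entries in $[0,1]$.

Hoeffding's inequality gives the bound on $W\mathbf 1$. With a union bound, it also gives
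$$|\mathbf 1_A^\top W\mathbf 1_B|\le\sqrt\lambda\,\big(|A|\,|B|^{1/2}+|A|^{1/2}|B|\big)$$
for all vertex sets $A,B$. A nonnegative vector $y$ is the integral of the indicators of its level sets $A_\tau=\{u:y_u>\tau\}$. We have $\int|A_\tau|\,d\tau=\|y\|_1$. If $y_{(1)}\ge y_{(2)}\ge\cdots$ are the entries of $y$, then
$$\int|A_\tau|^{1/2}d\tau=\sum_i y_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\log n}\,\|y\|.$$
Splitting $y$ and $z$ into positive and negative parts yields (1).

Finally, reversing a nonempty set $A$ of at most $n/2$ coordinates of $\mathbf 1$ raises the cost by
$$2\sum_{u\in A,\,v\notin A}K_{uv}\ \ge\ 2|A|\big(\varepsilon n/2-\varepsilon n/4-2\lambda\sqrt n\big)>0.\qquad∎$$

### 2.3 Randomness

An event holds *with overwhelming probability* if it fails with probability $O(\exp(-n^c))$. The *drift* of a quantity is the conditional expectation of its change in one step. The following claim controls fluctuations.

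**Claim 2.3** *Let $x_t\in\{\pm1\}^n$ be a process in which $x_0$ has independent entries and each step resamples one uniformly chosen coordinate. Let $\xi_t$ be $x_{t+1}$ minus its conditional expectation given the past. Define $\zeta_0=x_0-\mathbf Ex_0$ and $\zeta_{t+1}=A_t\zeta_t+\xi_t$, where the $A_t$ are deterministic matrices. Suppose that deterministic matrices $\Gamma_t\succeq I$ satisfy $A_t\Gamma_tA_t^\top+I/n\preceq\Gamma_{t+1}$. Fix a vector $a$ and put $V=a^\top\Gamma_ta$. Then $a\cdot\zeta_t$ has mean zero and variance at most $4V$, and $\Pr[|a\cdot\zeta_t|>\ell\sqrt V]\le2e^{-c\ell}$ for all $\ell\ge1$.*

**Proof** Put $a_t=a$ and $a_s=A_s^\top a_{s+1}$, so that $a\cdot\zeta_t=a_0\cdot\zeta_0+\sum_{s<t}a_{s+1}\cdot\xi_s$. By hypothesis,
$$a_s^\top\Gamma_sa_s+\|a_{s+1}\|^2/n\le a_{s+1}^\top\Gamma_{s+1}a_{s+1}.$$
Hence $\|a_s\|^2\le V$ for all $s$, and $\|a_0\|^2+\sum_s\|a_{s+1}\|^2/n\le V$. Reveal $x_0$ one coordinate at a time. We obtain a martingale with increments at most $R=4\sqrt V$ and total conditional variance at most $v=4V$. By Freedman's inequality [7], such a martingale exceeds $y$ with probability at most $\exp(-y^2/(2v+2Ry/3))$. ∎

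## 3 Typical Fields

Until the end of Section 6, $K$ is a fixed $\varepsilon$-ferromagnetic matrix. We separate most of the uniform interaction from the rest by writing
$$K=K'+\tfrac78\varepsilon(J-I),\qquad K'=F+W'+\tfrac18\varepsilon J,\qquad W'=W-\tfrac18\varepsilon I.$$
The matrix $K'$ has zero diagonal, and the entries of $K$ and $K'$ have absolute value at most 3. The matrix $W'$ satisfies (1) with $2\lambda$ in place of $\lambda$. Nearly all the work is done in the range
$$\frac1{3n}\le\beta\le\frac{2\lambda}{\varepsilon n}=\frac{2\varepsilon^2}{\lambda^5}.\tag{2}$$

**Definition 3.1** *A* profile *at $\beta$ is a positive vector $h$ together with a number $g>0$ such that*
$$h=\beta F\tanh h+g\mathbf 1\qquad\text{and}\qquad2g\le\varepsilon\beta M\le4g,\quad\text{where }M=\textstyle\sum_u\tanh h_u.$$
*It is* principal *if $\varepsilon\beta M=2g$. We write $D$ for the diagonal matrix with $D_{uu}=\tanh(h_u)/h_u$, and put $H=1+5g/\varepsilon$.*

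A profile is thus a mean-field equilibrium of the noiseless system, with a weakened uniform interaction. Since $\tanh y\ge y/(1+y)$ for $y\ge0$, every profile in the range (2) satisfies
$$g\le h_u\le5g/\varepsilon,\qquad g\le\lambda,\qquad I/H\preceq D\preceq I.\tag{3}$$
Define $\beta_c=1/\|F+\varepsilon J/4\|$ and $\beta_-=(1-1/n)\beta_c$. Then $1/(3n)\le\beta_-<\beta_c\le4/(\varepsilon n)$.

**Claim 3.2** *(a) At every $\beta\ge\beta_-$ there is a principal profile, and it has $g\ge c\varepsilon^{3/2}$. If two such values of $\beta$ differ by a factor of at most $1+n^{-3}$, then the corresponding values of $g$, and of each $h_u$, differ by a factor within $1\pm n^{-2}$.*

*(b) Suppose $\beta_-\le\beta\le\beta_c$, and let $(h^*,g^*)$ be principal. Then for every $g\in(0,g^*]$ there is a profile $(h,g)$.*

**Proof** (a) Let $P=F+\varepsilon J/2$. Entrywise $P\ge(1+\varepsilon/5)(F+\varepsilon J/4)$, so $\beta\|P\|\ge1+\varepsilon/6$. A small multiple of the Perron vector of $P$ therefore satisfies $h\le\beta P\tanh h$. Iterating this bounded monotone map gives a positive fixed point $h$, which is a principal profile.

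The matrix $\beta PD$ fixes the positive vector $h$, so its spectral radius is 1. Hence some $D_{uu}$ is at most $1/(1+\varepsilon/6)$, which forces $h_u\ge c\sqrt\varepsilon$. Now (3) gives $g\ge c\varepsilon^{3/2}$.

Let $h$ and $h'$ be principal at two nearby values of $\beta$, in either order, and suppose $\kappa=\max_uh'_u/h_u>1$. For $y\ge c\varepsilon^{3/2}$ we have $y\operatorname{sech}^2y\le(1-c'\varepsilon^3)\tanh y$. So by concavity
$$\tanh(\kappa h)\le\big(1+(\kappa-1)(1-c'\varepsilon^3)\big)\tanh h.$$
The fixed point equations then give $\kappa\le(1+n^{-3})\big(1+(\kappa-1)(1-c'\varepsilon^3)\big)$. Thus $\kappa-1=O(n^{-3}\varepsilon^{-3})=o(n^{-2})$. The statement about $g=\varepsilon\beta M/2$ follows.

(b) Let $\kappa=g/g^*$. By concavity, $\kappa h^*\le\beta F\tanh(\kappa h^*)+g\mathbf 1$. Iteration gives a solution $h\ge\kappa h^*$, for which $\varepsilon\beta M\ge2\kappa g^*=2g$. Put $a=\tanh h$. Since $\beta\le\beta_c$,
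$$\beta a^\top Fa+gM=a\cdot h\ge\|a\|^2\ge\beta a^\top Fa+\varepsilon\beta M^2/4.$$
This gives $\varepsilon\beta M\le4g$. ∎

The next claim says that $K'$ is subcritical relative to every profile, whatever $F$ may be.

**Claim 3.3 (stability)** *For every profile in the range (2) and every vector $y$,*
$$\beta|y^\top K'y|\le\Big(1-\frac\varepsilon{40}\Big)y^\top D^{-1}y-\frac{\varepsilon\beta}{40}\|y\|_1^2.$$
*If $\beta\le\beta_c$, the same holds with $I$ in place of $D$.*

**Proof** Put $\alpha=g/(\beta M)\ge\varepsilon/4$. The symmetric nonnegative matrix $\beta D^{1/2}(F+\alpha J)D^{1/2}$ fixes the positive vector $D^{1/2}h$, so it has norm 1. Write
$$q=y^\top D^{-1}y,\qquad\ell=\beta\|y\|_1^2,\qquad f=\beta|y|^\top F|y|.$$
We have just shown that $f\le q-\varepsilon\ell/4$. For $\beta\le\beta_c$ this also holds with $I$ in place of $D$, by the definition of $\beta_c$. Moreover $f\le\ell$. Combining the two bounds with weights $1-\varepsilon/32$ and $\varepsilon/32$ gives
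$$f+\varepsilon\ell/8\le(1-\varepsilon/32)\,q-\varepsilon\ell/12.$$
By (1) and (2),
$$\beta|y^\top W'y|\le4\lambda\beta\|y\|_1\|y\|\le2\lambda\sqrt\beta\,(\ell+q)=o(\varepsilon)(\ell+q).$$
Adding the last two inequalities proves the claim. ∎

## 4 Progress of Annealing: Sketch

This section gives intuition only; the proofs do not rely on it.

Suppose the adversary turns $s\gg\varepsilon n$ white vertices into a clique. The clique freezes onto one side at a temperature of order $s$. The planted signal contributes a field of only about $\varepsilon n$ to each vertex, which is too weak to move a frozen clique. A fixed temperature much above $\varepsilon n$ cannot hold the other vertices in place. A lower one freezes several cliques almost independently, so that some land on the wrong side.

Slow cooling gives the cliques time to agree. When a clique has mean spin $m$, the barrier to reversing it is about $sm^4$. It therefore stops reversing when $m^2\approx s^{-1/2}$, up to logarithms. At that moment the interaction between two cliques is about $\beta\varepsilon s^2m^2\approx\varepsilon\sqrt s$. The smallest dangerous clique has $s\approx\varepsilon n$, so agreement needs $\varepsilon^3n\gg1$. This is the source of the exponent $5/3$.

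A general $F$ has no such list of cliques, and the profiles take its place. We write the state as $x=m+\zeta$, where $\zeta$ is a linear function of the random choices and is controlled by Claim 3.3. We then show that $m$ stays above half of $\tanh h$, apart from an error of small $\ell_1$ norm. The positive entries of $F$ can only help a lower bound of this kind. The noise $W$ harms only a few vertices, and the uniform interaction outweighs their combined effect on any other vertex.

## 5 A Barrier Argument

We treat the uniform interaction as an external field, which may be either held constant or fed back from the state.

**Definition 5.1** *A* guided run *of length $N$ is specified by deterministic values $\beta_0\le\dots\le\beta_N$ in the range (2) and profiles $(h_t,g_t)$ at $\beta_t$ with $g_t^2\ge\varepsilon\beta_t$. From one step to the next, $\beta_t$, $g_t$ and each entry of $h_t$ change by a factor within $1\pm n^{-2}$.*

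*The initial state has independent entries with $\mathbf Ex_0=\frac12\tanh h_0$. Step $t$ resamples a uniformly random coordinate $u$ with mean $\tanh\varphi_{t,u}$, where $\varphi_t=\beta_tK'x_t+b_t$. Each step is designated in advance as one of two types.*

- *In an* open *step, $b_t=b\mathbf 1$ for a constant $b\ge0.6g_t$.*
- *In a* closed *step, $\beta_t\ge\beta_-$, the profile is principal, and $b_t=\frac78\varepsilon\beta_t(J-I)x_t$.*

A closed step is exactly a step of the annealing algorithm. The condition $g^2\ge\varepsilon\beta$ holds automatically for the principal profiles of Claim 3.2, by (2).

Set $m_0=\frac12\tanh h_0$, and define recursively
$$\zeta_t=x_t-m_t,\quad z_t=\beta_tK'\zeta_t,\quad G_t=\tanh\varphi_t-D_tz_t,\quad m_{t+1}=(1-\tfrac1n)m_t+\tfrac1nG_t.$$
We omit the subscript $t$ when no confusion can arise.

**Claim 5.2** *Let $\theta_t=C\lambda\sqrt{\beta_tH_t/\varepsilon}$. With probability at least $1-(N+1)e^{-c\lambda}$, both $\|z_t\|_\infty$ and $\beta_t|\mathbf 1\cdot\zeta_t|$ are at most $\theta_t$ for all $t\le N$. Also $\mathbf 1\cdot\zeta_t$ has mean zero and variance polynomial in $n$. Moreover*
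$$\theta=o(1),\qquad\theta^3=o(g),\qquad\theta=O(\lambda g/\varepsilon),\qquad\text{and, in a closed step, }\ \varepsilon\theta=o(g).\tag{4}$$

**Proof** The conditional mean of $x_{t+1}$ is $(1-\frac1n)x_t+\frac1n\tanh\varphi_t$. Hence $\zeta_{t+1}=A_t\zeta_t+\xi_t$, with $A=I-DQ/n$ and $Q=D^{-1}-\beta K'$. By Claim 3.3,
$$\tfrac\varepsilon{40}D^{-1}\preceq Q\preceq2D^{-1}.$$
Take $\Gamma=2HQ^{-1}$, so that $\Gamma\succeq HD\succeq I$. Then
$$A\Gamma A^\top+\frac In=\Gamma-\frac{4HD}n+\frac{2HDQD}{n^2}+\frac In\ \preceq\ \Gamma-\frac{2HD}n\ \preceq\ \Big(1-\frac\varepsilon{40n}\Big)\Gamma.$$
In one step the form $y^\top Qy$ changes by $O(n^{-2})\,y^\top D^{-1}y=O(n^{-2}/\varepsilon)\,y^\top Qy$. Since $n^{-2}/\varepsilon=o(\varepsilon/n)$, the right side above is at most $\Gamma_{t+1}$. So Claim 2.3 applies.

If $\|a\|_\infty\le3$, then Claim 3.3 gives
$$a^\top Q^{-1}a=\sup_y\,(2a\cdot y-y^\top Qy)\le\sup_y\Big(6\|y\|_1-\frac{\varepsilon\beta}{40}\|y\|_1^2\Big)=\frac{360}{\varepsilon\beta}.$$
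Apply Claim 2.3, with $\ell=\lambda$, to $\mathbf 1$ and to the rows of $K'$. This proves the probabilistic statements.

For (4), note that $\theta^2=O(\lambda^2(\beta/\varepsilon+\beta g/\varepsilon^2))$ and $\beta/\varepsilon^2\le2\lambda^{-5}$.

- If $g\le\varepsilon$, then $\theta^2=O(\lambda^{-3})$ and $\theta^3=O(\lambda^3\beta/\varepsilon^2)\sqrt{\varepsilon\beta}=o(g)$.
- If $g\ge\varepsilon$, then $\theta^2=O(g/\lambda^3)$. As $g\le\lambda$, we again have $\theta=o(1)$ and $\theta^3=o(g)$.

The third bound in (4) follows from $\beta\le\sqrt{\varepsilon\beta}\le g$. The last follows from $g\ge c\varepsilon^{3/2}$. ∎

**Lemma 5.3 (barrier)** *Whenever the bounds of Claim 5.2 have held up to time $t$, we have $\mathbf 1\cdot m_t\ge0.48M_t$, and $\varphi_{t,u}\ge g_t/2-o(1)$ for all but $O(\varepsilon n/\lambda^4)$ vertices $u$.*

**Proof** For a sequence $y_0,y_1,\dots$ write $\bar y_t=\frac1n\sum_{s<t}(1-\frac1n)^{t-1-s}y_s$. Thus $m_t=(1-\frac1n)^tm_0+\bar G_t$. Define
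$$S_0=\|m_0\|_1,\qquad S_{t+1}=(1-\tfrac1n)S_t+\tfrac1n\|G_t\|_1,\qquad e_t=\beta_t\big(|W'm_t|-\tfrac{\varepsilon}{32}S_t\mathbf 1\big)^+.$$
Clearly $\|m_t\|_1\le S_t\le2n$. We prove the following by induction on $t$.

(i) $m_t\ge\frac12\tanh h_t-\bar e_t$, and $\mathbf 1\cdot m_t\ge S_t-2\|\bar e_t\|_1$.

(ii) $\|\bar e_t\|_1\le\varepsilon S_t/100$.

(iii) $\|m_t\|_\infty\le\lambda^2\beta_tS_t$.

They hold at $t=0$, where (3) gives $\|m_0\|_\infty\le3\beta_0S_0$. Assume that they hold up to time $t$. By (i) and (ii),
$$S\ge0.49M\qquad\text{and}\qquad\mathbf 1\cdot m\ge0.98S\ge0.48M.$$
Note also that $M\ge2g/(\varepsilon\beta)\ge2/\sqrt{\varepsilon\beta}\to\infty$.

*The exceptional vertices.* Let $X$ be the support of $e$. By (iii) and (2), $2\lambda\|m\|\le2\lambda^2\sqrt\beta\,S\le\varepsilon S/64$. Apply (1) to $m$ and the vector of signs of $W'm$ on $X$. This gives
$$\frac{\varepsilon S}{32}|X|\le\sum_{u\in X}|(W'm)_u|\le\frac{\varepsilon S}{64}|X|+2\lambda S\sqrt{|X|}.$$
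Therefore
$$|X|\le(128\lambda/\varepsilon)^2=O(\varepsilon n/\lambda^4),\qquad\|e\|_1\le256\lambda^2\beta S/\varepsilon.\tag{5}$$

*The field.* We have $\varphi=\beta Fm+\beta W'm+\frac18\varepsilon\beta(\mathbf 1\cdot m)\mathbf 1+z+b_t$. The entries of $F$ lie in $[0,1]$, so by (i) and (ii),
$$(\beta Fm)_u\ge\tfrac12(h_u-g)-\varepsilon\beta S/100.$$
Also $(\beta W'm)_u\ge-\varepsilon\beta S/32-e_u$. The third term of $\varphi$ is at least $0.12\,\varepsilon\beta S$, which covers both multiples of $\varepsilon\beta S$. Hence
$$\varphi_u\ge\tfrac12(h_u-g)+z_u+b_{t,u}-e_u.\tag{6}$$
In a closed step, (4) gives
$$b_{t,u}\ge\tfrac78\varepsilon\beta(0.48M-1)-\varepsilon\theta=0.84g-o(g).$$
So $b_{t,u}\ge0.6g$ in both types of step. Consequently $\varphi_u\ge y_u-e_u$, where $y_u=h_u/2+z_u+g/10$. With (5), this gives the conclusions of the lemma at time $t$.

*Proof of (i) at time $t+1$.* If $|z_u|\le0.4h_u$, then $0\le y_u\le h_u$, and so $\tanh y_u\ge D_{uu}y_u$ by concavity. Otherwise $h_u$ and $y_u$ are $O(\theta)$, and $|\tanh y_u-D_{uu}y_u|=O(\theta^3)\le D_{uu}\,g/20$. In either case, using $g\ge\varepsilon h_u/5$,
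$$G_u\ge D_{uu}\Big(\frac{h_u}2+\frac g{20}\Big)-e_u\ge\Big(1+\frac\varepsilon{50}\Big)\frac{\tanh h_u}2-e_u.$$
Therefore $m_{t+1}\ge(1+\frac\varepsilon{50n})\frac12\tanh h_t-\bar e_{t+1}$. The gain $\varepsilon/(50n)$ exceeds the relative change $n^{-2}$ in the profile, which proves the first half of (i). Since $G\ge-e$, we have $\mathbf 1\cdot G\ge\|G\|_1-2\|e\|_1$, which proves the second half.

*Proof of (ii).* For each $s\le t$ we have $(1-\frac1n)^{t+1-s}S_s\le S_{t+1}$. So the most recent $n\log n$ terms of $\bar S_{t+1}$ contribute $O(\log n)S_{t+1}$. The older terms contribute $O(1)$, and $S_{t+1}\ge S_t/2\ge1$. Hence
$$\bar S_{t+1}=O(\log n)\,S_{t+1}.\tag{7}$$
By (5) and (2), $\|\bar e_{t+1}\|_1=O(\lambda^2\beta_t\log n/\varepsilon)\,S_{t+1}=o(\varepsilon S_{t+1})$.

*Proof of (iii).* We have $\|G\|_\infty\le3\beta S+2\theta+\min\{1,\|b_t\|_\infty\}$. By (4), $\theta=O(\lambda\beta M)=O(\lambda\beta S)$. In a closed step, or an open step with $b\le10\theta$, it follows that $\|b_t\|_\infty=O(\lambda\beta S)$.

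In an open step with $b>10\theta$, inequality (6) gives $G_u\ge\tanh(0.9b)-\theta\ge\frac12\min\{1,b\}$ for every $u\notin X$. So $\min\{1,b\}\le4\|G\|_1/n\le12\beta\|G\|_1$.

In all cases $\|G\|_\infty=O(\lambda\beta)(S+\|G\|_1)$. Averaging over time and using (7), we obtain
$$\|m_{t+1}\|_\infty=O(\lambda\beta_t\log n)\,S_{t+1}\le\lambda^2\beta_{t+1}S_{t+1}.\qquad∎$$

## 6 Progress of Annealing: Detailed Analysis

**Theorem 6.1** *Let $K$ be $\varepsilon$-ferromagnetic. Run any $n^{-11}$-gradual schedule for $t^*$ steps, ending at a temperature of at most 1. From any initial state, the final state is $\pm\mathbf 1$ with probability at least $1-t^*\exp(-c(\varepsilon^3n)^{1/6})$.*

With Claim 2.2 this gives the result for graphs.

**Corollary 6.2** *Suppose $p-r\ge8n^{-1/3}\log^4n$, and let $\rho$ lie in the middle half of $[r,p]$. Against every adversary, the schedule $T_t=3n(1+n^{-11})^{-t}$ ends at the unique minimum bisection after $O(n^{11}\log n)$ steps, with probability $1-n^{-\omega(1)}$. For fixed $\Delta>5/3$ the probability is overwhelming.*

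If $p$ and $r$ are unknown, one can try $\rho=j/n$ for $j=1,\dots,n$ and keep the best bisection found.

The analysis has three regimes.

1. While $\beta<\beta_-$, we assume nothing about the state.
2. For $\beta_-\le\beta\le\beta_c$, the Gibbs distribution is a mixture of rapidly mixing distributions, each with a constant external field. The chain soon visits a state typical of a large field (Subsection 6.1).
3. From such a state the chain behaves as a guided run. It stays above the barrier until the temperature is low enough to finish (Subsection 6.2).

Subsection 6.3 joins the last two regimes.

### 6.1 Critical temperatures

Fix $\beta\in[\beta_-,\beta_c]$, with principal profile $(h^*,g^*)$. Define distributions on $\{\pm1\}^n$ by
$$\pi(x)\propto\exp(\tfrac12\beta x^\top Kx),\qquad\mu_b(x)\propto\exp(\tfrac12\beta x^\top K'x+b\,\mathbf 1\cdot x).$$
An open step with field $b$ is a heat-bath update for $\mu_b$. For a distribution $\mu$, let
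$$\mathcal E_\mu(f)=\sum_u\mathbf E_\mu\operatorname{Var}_\mu(f\mid x_v,\ v\ne u).$$
The heat-bath chain for $\mu$ is positive semidefinite and has Dirichlet form $\mathcal E_\mu/n$.

The next lemma is an instance of the Bochner method [4]. Wang [19] uses a two-spin estimate of the same kind. We include the short calculation.

**Lemma 6.3** *For all $b$ and $f$, $\operatorname{Var}_{\mu_b}f\le(50/\varepsilon)\,\mathcal E_{\mu_b}(f)$.*

**Proof** Put $B=\beta K'$, $\tau_u=\tanh((Bx)_u+b)$ and $s_u=1-\tau_u^2$. Let $f_u=\partial_uf$ be the coefficient of $x_u$ when $f$ is viewed as an affine function of $x_u$, and let $f_{uv}=\partial_u\partial_vf$. The operator $\Pi_uf=(x_u-\tau_u)f_u$ is an orthogonal projection in $L^2(\mu_b)$, and
$$\mathcal E(f)=\sum_u\mathbf E(\Pi_uf)^2=\sum_u\mathbf E\,s_uf_u^2.$$
We use the identities $\mathbf E[(x_u-\tau_u)k]=\mathbf E[s_uk_u]$ and $\partial_u(kl)=k\,l_u+(l-2x_ul_u)k_u$, valid for all functions $k,l$.

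Fix $u\ne v$ and write $\omega=B_{uv}=o(1)$. Applying the identities first at $u$ and then at $v$ gives
$$\mathbf E[\Pi_uf\,\Pi_vf]=\mathbf E\big[s_vf_{uv}\big(s_uf_{uv}+(f_u-2x_vf_{uv})\partial_vs_u\big)\big]-\mathbf E\big[s_uf_u(f_v-2x_uf_{uv})\partial_u\tau_v\big].$$
Now $\partial_vs_u=O(\omega)s_u$ and $\partial_u\tau_v=\omega s_v(1+O(\omega))$. So the right side is
$$\mathbf E\,s_us_v\big[(1+O(\omega))f_{uv}^2+O(\omega)f_uf_{uv}-(\omega+O(\omega^2))f_uf_v\big].$$
Completing the square in $f_{uv}$ shows that this is at least
$$-\omega\,\mathbf E[s_uf_u\,s_vf_v]-C\omega^2\,\mathbf E[s_uf_u^2+s_vf_v^2].$$
Summing over $u$ and $v$,
$$\mathbf E\Big(\sum_u\Pi_uf\Big)^2\ge\Big(1-\|B\|-2C\max_u\sum_vB_{uv}^2\Big)\mathcal E(f).$$
Claim 3.3 gives $\|B\|\le1-\varepsilon/40$. Also $\sum_vB_{uv}^2\le9\beta^2n\le144/(\varepsilon^2n)=o(\varepsilon)$. Taking $f$ to be an eigenfunction shows that every nonzero eigenvalue of $\sum_u\Pi_u$ is at least $\varepsilon/50$. ∎

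It follows that, for every $b\ge0$ and from any start,
$$\text{the law after }n^4\text{ open steps is within }e^{-cn}\text{ of }\mu_b\text{ in total variation.}\tag{8}$$
For $b\le n$ this follows from the spectral gap, since $\log(1/\min\mu_b)=O(n^2)$. For $b>n$ we have $\|\beta K'x\|_\infty=o(b)$, and both laws are concentrated on $\mathbf 1$.

**Lemma 6.4** *Suppose a set $\mathcal U$ of states has $\mu_b(\mathcal U)\ge\frac12$ whenever $|b|\ge0.6g^*$. From any start, the Metropolis process at inverse temperature $\beta$ visits $\mathcal U$ within $n^5$ steps with probability $1-o(1)$.*

**Proof** Put $v=\frac78\varepsilon\beta$, $b_0=0.6g^*$ and $b_1=0.7g^*$. Note that $b_1\le\varepsilon\beta n/2\le2$. Draw $x$ from $\pi$, and then draw $b$ from the normal distribution with mean $v\,\mathbf 1\cdot x$ and variance $v$. Given $b$, the law of $x$ is $\mu_b$. The density $w$ of $b$ is even and satisfies
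$$(\log w)'(b)=\mathbf E_{\mu_b}[\mathbf 1\cdot x]-b/v.$$

We first show that $w$ is nearly increasing on $[0,b_1]$. Let $\sqrt{\varepsilon\beta}\le b\le b_1$. By Claim 3.2(b) there is a profile with $g=b/0.7$. Use it for a guided run of $n^4$ open steps with field $b$. By Lemma 5.3, $\mathbf 1\cdot x\ge0.48M+\mathbf 1\cdot\zeta$ except with probability $n^{-\omega(1)}$. The variable $\mathbf 1\cdot\zeta$ has mean zero and polynomial variance. With (8), this gives
$$\mathbf E_{\mu_b}[\mathbf 1\cdot x]\ge0.47M\ge0.94g/(\varepsilon\beta)>b/v.$$
For $0\le b\le\sqrt{\varepsilon\beta}$ we have $\mathbf E_{\mu_b}[\mathbf 1\cdot x]\ge0$, because the log partition function is even and convex in $b$. So $\log w$ falls by at most $4/7$ on that interval. Thus
$$w(b)\le2w(b')\qquad\text{for }0\le b\le b'\le b_1.\tag{9}$$

Now let $f$ vanish on $\mathcal U$. Put $\hat f(b)=\mathbf E_{\mu_b}f$ and $\Xi=\int\operatorname{Var}_{\mu_b}(f)\,w(b)\,db$. Conditioning on $b$ can only reduce expected conditional variances, so Lemma 6.3 gives $\Xi\le(50/\varepsilon)\mathcal E_\pi(f)$.

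For $|b|\ge b_0$, Cauchy–Schwarz gives $\hat f(b)^2\le\frac12\mathbf E_{\mu_b}f^2$, and hence $\hat f(b)^2\le\operatorname{Var}_{\mu_b}f$. For all $b$,
$$\hat f'(b)^2=\operatorname{Cov}_{\mu_b}(f,\mathbf 1\cdot x)^2\le n^2\operatorname{Var}_{\mu_b}f.$$
So for $0\le b\le b_0\le b'\le b_1$, by (9),
$$\hat f(b)^2w(b)\le2w(b)\Big(\hat f(b')^2+b_1\int_b^{b'}(\hat f')^2\Big)\le4\hat f(b')^2w(b')+4b_1n^2\,\Xi.$$
Average over $b'\in[b_0,b_1]$, integrate over $b\in[0,b_0]$, and treat negative $b$ in the same way. We obtain
$$\mathbf E_\pi f^2=\Xi+\int\hat f^2w=O(n^2)\,\Xi=O(n^2/\varepsilon)\,\mathcal E_\pi(f).$$

The chain killed on entering $\mathcal U$ therefore has norm at most $1-c\varepsilon/n^3$ in $L^2(\pi)$. Starting from $x$, it survives $n^5$ steps with probability at most $\pi(x)^{-1/2}e^{-c\varepsilon n^2}$. This is $o(1)$, since $\log(1/\pi(x))=O(n/\varepsilon)$. ∎

### 6.2 Low temperatures

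Fix a schedule as in Theorem 6.1. Let $\operatorname{fail}_t(x)$ be the probability that annealing does not end at $\pm\mathbf 1$, given that it is in state $x$ at time $t$. Note that $\operatorname{fail}_t(-x)=\operatorname{fail}_t(x)$.

**Lemma 6.5** *There is a constant $c_1>0$ with the following property. Let $\beta_{t_0}\in[\beta_-,\beta_c]$ have principal profile $(h^*,g^*)$, and let $b\ge0.6g^*$. Let $\nu$ be the law of the state after a guided run of $n^4$ open steps with this profile and field $b$. Then $\mathbf E_\nu\operatorname{fail}_t\le t^*e^{-c_1\lambda}$ whenever $t_0\le t\le t_0+n^5$.*

**Proof** Follow the open steps by annealing steps at $\beta_t,\beta_{t+1},\dots$. Let $t_2$ be the first time at which $\beta\ge\lambda/(\varepsilon n)$. By Claim 3.2(a), the whole process up to time $t_2+n^2$ is a guided run, so Lemma 5.3 applies to it.

After time $t_2$ we have $g=\varepsilon\beta M/2\ge\frac\lambda2\tanh g$, and so $g\ge\lambda/2-1$. At each of the next $\lceil\lambda n\rceil$ steps, all but $O(\varepsilon n/\lambda^4)$ vertices therefore have $\varphi_u\ge\lambda/5$. Except with probability $e^{-c\lambda}$, three things happen during these steps:

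- every vertex is selected;
- at most $\varepsilon n/100$ steps select a vertex that is exceptional at that moment;
- every other step sets its coordinate to $+1$.

The state then has at most $\varepsilon n/100$ negative entries. In any such state, every $u$ satisfies
$$(Kx)_u\ge\varepsilon(n-1)-\varepsilon n/4-6\varepsilon n/100\ge\varepsilon n/2.$$
So each later step sets its coordinate to $+1$, except with probability $e^{-\lambda}$. After $\lceil\lambda n\rceil$ more steps every vertex has been selected again, except with probability $ne^{-\lambda}$. The state is then $\mathbf 1$, and it remains so. A union bound completes the proof, since $t^*\ge n^{11}$. ∎

### 6.3 Proof of Theorem 6.1

We may assume that $t^*\le e^{c_1\lambda/2}$, as otherwise the theorem with $c=c_1/4$ is vacuous. The schedule spends at least $n^{10}/2$ steps in $[\beta_-,\beta_c]$. Choose $n$ disjoint blocks of $n^5$ consecutive steps in this period.

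For a block starting at $t_0$, let $\mathcal U$ be the set of states $x$ such that $\operatorname{fail}_t(x)\le e^{-c_1\lambda/4}$ for all $t\in[t_0,t_0+n^5]$. By Lemma 6.5 and Markov's inequality,
$$\nu(\mathcal U)\ge1-(n^5+1)e^{-c_1\lambda/4}=1-o(1).$$
By (8) and the symmetry $\mathcal U=-\mathcal U$, the hypothesis of Lemma 6.4 holds at $\beta_{t_0}$.

Within the block, $\beta$ changes by a factor $1+O(n^{-6})$. For $\kappa\ge1$ we have $|\tanh\kappa y-\tanh y|\le\kappa-1$. So the annealing chain can be coupled with the Metropolis process at $\beta_{t_0}$ throughout the block, with failure probability $O(1/n)$. Whatever its past, the annealing chain therefore visits $\mathcal U$ during the block with probability at least $\frac12$.

Except with probability $2^{-n}$, there is thus a first time $t$ with $\operatorname{fail}_t(x_t)\le e^{-c_1\lambda/4}$. By the Markov property, the overall failure probability is at most $2^{-n}+e^{-c_1\lambda/4}$. ∎

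## 7 Failure at Fixed Temperature

In this section and the next,
$$p=\tfrac12,\qquad r=\tfrac12-n^{\Delta-2},\qquad\rho=\tfrac12(p+r),\qquad\delta=\tfrac14(p-r),$$
with $\Delta\in(3/2,2)$ fixed. The initial state is uniformly random. Constants may depend on $\Delta$.

**Theorem 7.1** *There are a constant $c>0$ and an adversary, who need not inspect $G_0$, such that the following holds with overwhelming probability over $G_0$. For every $T\ge0$, with overwhelming probability, the Metropolis process at temperature $T$ does not visit the planted bisection in its first $\exp(n^c)$ steps.*

Both of our adversaries turn disjoint sets $C_1,C_2,\dots$ of white vertices into cliques. Let $C_0$ be the set of remaining vertices, and put $M_j=\sum_{u\in C_j}x_u$. From now on, $W$ denotes $K^0-\mathbf EK^0$ with the entries inside each clique set to zero. For $u\in C_j$,
$$(Kx)_u=\tfrac14M_j\,\mathbb 1[j\ge1]+\delta\,\mathbf 1\cdot x+(Wx)_u+O(1).\tag{10}$$

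A symmetric matrix with independent, bounded, centered entries has norm $O(\sqrt n)$ with probability $1-O(e^{-n})$ [18, Corollary 4.4.8]. Zeroing diagonal blocks at most doubles the norm. We may therefore assume that $\|W\|=O(\sqrt n)$, and by Hoeffding's inequality that $|(W\mathbf 1)_u|\le\delta n$ for $u\in C_0$. In particular, for every state $x$ and every $y>0$,
$$|\{u:|(Wx)_u|\ge y\}|=O(n^2/y^2).\tag{11}$$

**Claim 7.2** *Let $Y_t$ have steps of size at most 2, and drift at least $d\in(0,1]$ whenever $a\le Y_t\le a'$. If $Y_0\ge a'$, then $Y_t$ falls below $a$ within $N$ steps with probability at most $N\exp(-d(a'-a-2)/4)$.*

**Proof** During each excursion into $[a,a']$, the process $\exp(-dY_t/4)$ is a supermartingale. There are at most $N$ excursions. ∎

### 7.1 High temperatures

**Lemma 7.3** *For any schedule, with overwhelming probability, the chain does not reach $\pm\mathbf 1$ within $\exp(n^c)$ steps while the temperature remains at least $\delta n$.*

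**Proof** Let $Y$ be the Hamming distance to $\mathbf 1$. If $Y\le\delta n$, then $|(Kx)_u|\le3\delta n$ for all $u\in C_0$. Each such vertex, when selected, becomes $-1$ with probability at least $(1-\tanh3)/2$. Since $|C_0|\ge n/2$ and $\delta=o(1)$, the drift of $Y$ is at least a positive constant. Apply Claim 7.2, and argue in the same way for $-\mathbf 1$. ∎

### 7.2 Low temperatures

Put $\eta=n^{(\Delta-2)/100}$, so that $\delta$ and $n^{-1/2}$ are both at most $\eta^{100}$. The adversary makes $k=\lfloor n/(2s)\rfloor$ prescribed white cliques, each of size $s=\lfloor\eta n\rfloor$. By Lemma 7.3 we may assume $T\le\delta n$. Put $\Theta=T+\sqrt n\le2\eta^{100}n$. At $T=0$, read $\tanh(y/T)$ as the sign of $y$. We show that two cliques keep opposite initial signs.

Given $x_0$, the variable $Z_u=(Wx_0)_u$ is a sum of independent terms. Its variance has one value $v$ for all vertices in cliques, and a larger value $v_0$ for all vertices in $C_0$. Both are of order $n$.

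Let $Z$ be centered normal with variance $v$, and define $\psi(y)=\mathbf E\tanh((y+Z)/T)$. Define $\psi_0$ in the same way from $v_0$. For $y\ge0$ we have $\psi(y)=\Pr[|Z+T\Lambda|\le y]$, where $\Lambda$ is an independent logistic variable with distribution function $(1+\tanh)/2$. The sum $Z+T\Lambda$ has a symmetric log-concave density and variance $O(\Theta^2)$. Hence, on $y\ge0$,
$$\psi\text{ is increasing and concave},\qquad\psi_0\le\psi,\qquad\psi(y)\ge c\min\{1,y/\Theta\}.\tag{12}$$

The following events concern only $G_0$ and $x_0$, do not depend on $T$, and hold with overwhelming probability.

(a) $|M_j(0)|\le\sqrt s/(2\eta)$ for $j\ge1$, and $|M_0(0)|\le n/(2\eta\sqrt s)$.

(b) Some clique has $M_i(0)\ge\sqrt s$, and another has $M_{i'}(0)\le-\sqrt s$.

(c) In each $C_j$, the empirical distribution function of the $Z_u$ is uniformly within $O(1/(\eta\sqrt s))$ of the corresponding normal distribution function.

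For (c), apply the Berry–Esseen theorem to each $Z_u$, and then use concentration at $n$ quantiles. Each edge affects only two of the $Z_u$. By [8], an average of $N$ indicator functions of independent variables, in which each variable is read at most twice, deviates by $y$ from its mean with probability at most $2e^{-y^2N}$.

Define upper and lower envelopes by $U_0=\sqrt s/\eta$, $L_0=\sqrt s/2$, and
$$U_{t+1}=U_t+(1+\eta)\tfrac sn\psi(U_t/4),\qquad L_{t+1}=L_t+(1-\eta)\tfrac sn\psi(L_t/4).$$
By (12), $L_t$ first reaches $L^*=\eta^{90}n$ at a time $t_1=O((\Theta\log n+L^*)/\eta)=O(\eta^{89}n)$. By concavity, $\log(L_t/L_0)\ge(1-2\eta)\log(U_t/U_0)$. Hence
$$L_t\le U_t\le3L_t/\eta\qquad\text{for }t\le t_1.$$

**Lemma 7.4** *With overwhelming probability, for all $t\le t_1$,*
$$|M_j|\le U_t\ \ (j\ge1),\qquad|M_0|\le\tfrac ns\,U_t,\qquad M_i\ge L_t,\qquad M_{i'}\le-L_t.$$

**Proof** By Azuma's inequality, each $M_j(t)-M_j(0)$ differs from the sum of its drifts by at most $\sqrt{t_1}/\eta=o(\sqrt s)$, for all $t\le t_1$. In view of (a) and (b), it suffices to show that, while the stated bounds hold, each drift is bounded in the required direction by the increment of its envelope.

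The drift of $M_j$ is
$$\frac1n\sum_{u\in C_j}\tanh\big((Kx)_u/T\big)-\frac{M_j}n.$$
In (10), write the last two terms as $Z_u+R_u$. At most $t_1$ coordinates have changed, so $\|R\|^2=O(nt_1)=O(\eta^{89}n^2)$. Put $R^*=\eta^2\sqrt s$, and truncate each $R_u$ to $[-R^*,R^*]$. This changes the average of $\tanh$ over $C_j$ by at most
$$\frac{\|R\|^2}{s(R^*)^2}\min\Big\{2,\frac{R^*}T\Big\}=O(\eta^{83})\frac{\sqrt n}\Theta=O(\eta^2)\,\psi(L_t/4).$$
The truncated terms, and the term $\delta\,\mathbf 1\cdot x=O(\eta^{99})U_t$, shift the argument by $O(\eta^2)L_t$.

By monotonicity we may replace these shifts by a common extreme value. Then (c) allows us to replace the average over the $Z_u$ by $\psi$ or $\psi_0$. The error is $O(1/(\eta\sqrt s))=O(\eta^2)\psi(L_t/4)$. Finally, $U_t/s=O(\eta^2)\psi(L_t/4)$, by (12) and the bound $L_t\le2L^*$.

For $j\ge1$ the drift is therefore
$$\frac sn\Big[\psi\big(M_j/4+O(\eta^2)L_t\big)+O(\eta^2)\,\psi(L_t/4)\Big].$$
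By concavity, its absolute value is at most $U_{t+1}-U_t$. For $j=i$ it is at least $L_{t+1}-L_t$, and symmetrically for $j=i'$.

For $j=0$ the drift has absolute value at most $\psi_0(O(\eta^2)L_t)+O(\eta^2)\psi(L_t/4)$. This is at most $\frac ns(U_{t+1}-U_t)$. ∎

**Proof of Theorem 7.1** At time $t_1$ we have $M_i\ge L^*$ and $M_{i'}\le-L^*$. Suppose later that $L^*/2\le M_i\le L^*$. By (10) and (11), all but $O(\eta^{-180})=o(s)$ vertices of $C_i$ have $(Kx)_u\ge L^*/10$, which is much larger than $T$. So the drift of $M_i$ is at least $\eta/2$.

By Claim 7.2, with overwhelming probability $M_i$ stays positive for $\exp(n^c)$ steps. Likewise $M_{i'}$ stays negative, so the state is never $\pm\mathbf 1$. The events that we assumed about $(G_0,x_0)$ do not depend on $T$. Markov's inequality therefore gives the stated order of quantifiers. ∎

## 8 Failure of Gradual Cooling

**Theorem 8.1** *In the setting of Section 7, let $3/2<\Delta<5/3$. There are an adversary and a constant $c>0$ such that, under any $n^{-3}$-gradual schedule, with overwhelming probability annealing does not visit the planted bisection in its first $\exp(n^c)$ steps.*

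**Proof** The adversary uses the randomness of $G_0$ to make a large clique repel a small one.

Let $k=\kappa n^{2/3}+O(1)$ be odd, where $\kappa$ is a large constant. Note that $\delta n=o(k)$. Let $C_2$ be a fixed set of $k$ white vertices. Let $C_1$ consist of the other white vertices that have fewer than $k/2$ neighbors in $C_2$. Both sets are made into cliques.

For $u\in C_2$, the quantity $(W\mathbf 1_{C_1})_u$ is a sum of independent bounded terms, one for each white $v\notin C_2$. Each term has a negative mean of order $k^{-1/2}$. So, with overwhelming probability,
$$|C_1|=(\tfrac14+o(1))n,\qquad(W\mathbf 1_{C_1})_u=-(\nu+o(1))k\quad\text{for all }u\in C_2,\tag{13}$$
where $\nu$ is of order $\kappa^{-3/2}$. We may assume $\nu\le1$.

Write $x_t=y_t+\zeta_t$, where $y_0=0$ and $y_{t+1}=(1-\frac1n)y_t+\frac1n\tanh(\beta_tKx_t)$. Claim 2.3 applies with $A_t=(1-\frac1n)I$ and $\Gamma_t=I$. So we may assume that $\|W\zeta_t\|_\infty$ and $|\mathbf 1_{C_0}\cdot\zeta_t|$ are at most $n^{0.6}$ throughout; formally, we stop the process if either bound fails. By (10), the restriction of $y_t$ to $C_0$ satisfies
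$$\|y_t|_{C_0}\|=O(\beta_t\delta n^{3/2}).\tag{14}$$
The schedule takes at least $n^3/2$ steps to halve the temperature. We follow it through three stages.

*The large clique freezes.* Let $n/100\le T\le n/50$. By (14), $\delta(M_0+M_2)=O(\sqrt n)$. The average of $|(Wx)_u|$ over $C_1$ is also $O(\sqrt n)$. So the drift of $M_1$ is
$$\tfrac1n\big[\,|C_1|\tanh\big((\tfrac14+\delta)M_1/T\big)-M_1+O(\sqrt n)\big].$$
For $0\le M_1\le n/8$ this is at least $(M_1/2-C\sqrt n)/n$, and a symmetric bound holds for negative $M_1$. Moreover $M_1$ changes at each step with probability bounded away from zero.

Let $\Phi$ be the twice differentiable function that equals $\cosh(ay)$ for $|y|\le2C$ and has constant second derivative elsewhere. If the constant $a$ is large enough, Taylor's theorem shows that $\Phi(M_1/\sqrt n)$ has drift at least $c/n$ while $|M_1|\le n/8$. As $\Phi(M_1/\sqrt n)=O(n)$, the expected time for $|M_1|$ to reach $n/8$ is $O(n^2)$, from any state. By repeated trials, it does so in this stage with overwhelming probability. By symmetry we may suppose that $M_1\ge n/8$.

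For all $T\le n/50$ and $n/10\le M_1\le n/8$, equations (10) and (11) show that $M_1$ has drift at least $\frac14\tanh\frac54-\frac18-o(1)$, which is positive. By Claim 7.2, $M_1\ge n/10$ from now on.

*The small clique is pushed the other way.* Once $T\le2k$, all but $o(n)$ vertices of $C_1$ have $\tanh(\beta(Kx)_u)=1-o(1)$. So by the time $T\le k$, we have $\|y|_{C_1}-\mathbf 1\|=o(\sqrt n)$. While $T\ge k/100$, (14) also gives $\|y|_{C_0}\|=o(\sqrt n)$.

The matrix $W$ vanishes inside $C_2$. Hence the average over $u\in C_2$ of $|(Wx)_u-(W\mathbf 1_{C_1})_u|$ is $o(n/\sqrt k)+n^{0.6}=o(k)$. Put $q=-M_2/k$. By (10) and (13), for $k/100\le T\le k$ the drift of $-M_2$ is
$$\frac kn\Big[\tanh\Big(\big(\tfrac q4+\nu\big)\frac kT\Big)-q+o(1)\Big].$$
The bracket exceeds a positive constant in each of these ranges:

- $k/2\le T\le k$ and $-1\le q\le\nu/2$;
- $k/100\le T\le k$ and $0\le q\le\nu/2$;
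- $k/100\le T\le k/50$ and $0\le q\le0.9$.

A drift of order $k/n$ crosses any of these intervals in expected time $O(n)$. So, with overwhelming probability, $q$ reaches $\nu/2$ while $T\ge k/2$. It then stays nonnegative by Claim 7.2, and reaches $0.9$ at a temperature in $[k/100,k/50]$.

*The small clique is trapped.* Let $T\le k/50$ and $0.5\le q\le0.6$. By (10) and (11), $(Kx)_u\le-k/10$ for all but $O(n^2/k^2)=O(\kappa^{-3})k$ vertices of $C_2$. For large $\kappa$ there are at most $k/10$ exceptions. The drift of $-M_2$ is then at least $\frac kn(0.9\tanh5-0.7)\ge k/(10n)$. By Claim 7.2, $q$ remains at least $0.5$ for $\exp(n^c)$ steps with overwhelming probability.

From the time $q$ reaches $0.9$, we have $M_1>0>M_2$, so the state is not $\pm\mathbf 1$. Before that time $T\ge k/100\ge\delta n$, and Lemma 7.3 applies. ∎
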